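# Shared Critics Can Change the Destination: Collapse of Unbiased Policy Gradient under Value Mismatch

Claude

*Autonomous unpublished manuscript*

## Abstract

A critic that is shared across environments, and cannot tell them apart, misplaces the baseline in each of them. Liu et al. (2026) showed that in bandits with a common optimal arm this value mismatch changes the path of softmax policy gradient but not its limit. We show that it changes the long-run return once the task requires a randomized policy.

Consider any finite sparse-reward task in which success needs two departures from every constant action at some observation. Suppose the environments have hidden return offsets that differ, however slightly. For every constant step size, every batch size and every bounded baseline based on the actor's observation, REINFORCE succeeds only polylog$(T)$ times in $T$ iterations. The gradient estimate is unbiased throughout. With an environment-conditioned critic and small steps, the expected number of successes is linear in $T$. In a two-level example with a log-concave objective, the counts are $\Theta(\log T)$ and $\Theta(T)$ at every step size. When one departure can already improve the return, small steps are safe, and we bound the step size at which collapse begins.

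## 1 Introduction

A policy gradient step multiplies the score of a sampled action by the return minus a baseline. The baseline does not affect the mean step. For tabular softmax policies in fully observed problems, no baseline is needed for the right outcome either: REINFORCE converges to an optimal policy at any constant step size (Mei et al., 2024; Robertson et al., 2025).

Liu et al. (2026) study one actor trained across several environments. They compare a shared critic with a critic that receives the environment index. In their bandit model both lead to the same optimal arm, along different paths. Their experiments show more lasting damage: the shared critic plateaus on BipedalWalker and collapses on Bossfight. This leaves open whether value mismatch alone can lower the long-run return, without a biased gradient or a bad local optimum.

It can. Consider a walker that takes four steps, each right or up, and sees the same observation at every step. In a *hard* level it earns $1$ if it ends at $(2,2)$, and $0$ otherwise. In an *easy* level, drawn with probability $\varepsilon\in(0,1)$, it always earns $1$. If it steps right with probability $p$, it solves the hard level with probability $6p^2(1-p)^2$. The gradient flow converges to $p=1/2$ from every initialization, and the easy level contributes nothing to the gradient. Yet for every $\varepsilon$, every step size and every batch size:

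| Baseline | Expected hard-level successes in $T$ iterations |
|---|---|
| Shared critic, exact or learned | $\Theta(\log T)$ |
| Exact critic that knows the level | $\Theta(T)$ |

We make three contributions. First, we prove this collapse for a general class of partially observed tasks and for all bounded baselines that share the actor's input (Theorem 1). Second, we prove that conditioning the critic prevents it (Theorem 2). Third, we treat tasks in which a single departure from a deterministic policy is already rewarded. There collapse depends on the step size, and we determine the critical value exactly for symmetric two-action tasks (Theorem 4).

## 2 Related work

**What can baselines change?** Chung et al. (2021) showed that a baseline can send sampled *natural* policy gradient to a suboptimal arm, and Mei et al. (2022) explained the effect through update aggressiveness. For the ordinary gradient, Baudry et al. (2025) and Lattimore (2026) showed that large steps can cause large expected regret in bandits. Those bandit processes still converge almost surely in discrete time. In Theorem 1 the failure is almost sure and occurs at every step size. Theorem 4 is closest in spirit to the step-size threshold of Baudry et al.

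**Aliasing and asymmetric critics.** The best memoryless policy can be stochastic (Singh et al., 1994), and training across environments is one source of the partial observability behind this (Ghosh et al., 2021). Privileged critics can give unbiased gradients (Baisero and Amato, 2022) and remove aliasing terms from upper bounds (Lambrechts et al., 2025). We prove a separation in return between two estimators that are both unbiased.

**Collapse caused by noise.** State-dependent noise can hold a process where that noise vanishes (Horsthemke and Lefever, 1984). Ziyin et al. (2022) and Chen et al. (2023) exhibit this for SGD. Park et al. (2025) trace entropy loss under random rewards to the bias of clipping; no clipping is used here. Our proofs use the Lyapunov method for random walks with vanishing drift (Lamperti, 1960; Menshikov et al., 2016). Theorem 2 uses self-bounding gradient noise, an idea applied to bandits by Mei et al. (2023).

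## 3 Problem setting: one randomized policy, many environments

There are finitely many environments $z$, drawn with probabilities $q_z>0$. Each is a finite partially observed decision process of horizon $H$. They share an observation set $\mathcal O$ and $K\ge2$ actions. Hidden states, transitions and success criteria may depend on $z$.

An episode in environment $Z$ produces a sequence $\tau=(o_1,a_1,\dots,o_H,a_H)$ and a terminal return
$$G=R+\xi_Z .$$
Here $R\in\{0,1\}$ records success, and $\xi_z$ is a fixed offset that actions cannot influence. The actor is $\pi_\theta(a\mid o)\propto e^{\theta(o,a)}$. Write $J(\theta)=\mathbb P(R=1)$, and assume $J>0$. The expected return is $J$ plus a constant.

**Algorithm 1 (REINFORCE across environments).** Fix $\eta>0$, $N\ge1$ and finite initial logits. At iteration $t$, draw $N$ independent environments, run one episode in each, and set
$$\theta_{t+1}=\theta_t+\frac\eta N\sum_{n=1}^N\sum_{h=1}^H\bigl(G_n-B_t(Z_n,o_{n,h})\bigr)\nabla\log\pi_{\theta_t}(a_{n,h}\mid o_{n,h}).$$
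For $H=N=1$ this is the update analyzed by Liu et al.

**Baselines.** The *conditional critic* is the mean of $G$ over visits to $o$ in environment $z$, under the current policy. The *shared critic* is the mean over visits to $o$ in all environments.

A baseline is *blind* if $B_t(z,o)=b_t(o)$, where $b_t$ is uniformly bounded and is chosen before batch $t$. It may depend on the whole training history and on complete knowledge of the task. The zero baseline, the shared critic and every bounded learned shared critic are blind. All these baselines give the same mean update $\eta\nabla J(\theta_t)$.

**Assumption A (randomization is needed).** There is an observation $o^\circ$ such that, for every action $j$, every successful episode takes at least two actions other than $j$ at $o^\circ$.

**Assumption B (hidden mismatch).** There are offset values $\xi_-<\xi_+$ such that every possible sequence $\tau$ is possible under each of them.

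Neither the size nor the frequency of the mismatch is restricted. The walker satisfies both assumptions, with $\xi=1$ and $R=0$ in the easy level and $\xi=0$ in the hard level.

## 4 Baselines change the destination

Let $S_T$ be the number of successful episodes in the first $T$ iterations. Let $U_T$ count the times in those iterations that the actor takes an action at $o^\circ$ other than its currently most likely one. Under Assumption A, $S_T\le U_T$.

### 4.1 Blind baselines: collapse at every step size

**Theorem 1 (Collapse).** *Under Assumptions A and B, for every $\eta>0$, every $N$, every initialization and every blind baseline, there is $C<\infty$ such that*
$$\mathbb E S_T\le\mathbb E U_T\le C(\log T)^{4\sqrt K}\qquad(T\ge2).$$
*Almost surely $U_T=O\bigl((\log T)^{4\sqrt K+2}\bigr)$. If $K=2$, then $\mathbb E S_T\le C\log T$.*

The long-run success rate is therefore zero, even if the actor starts at an optimal policy.

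**Why it happens.** Suppose one action has probability $1-\delta$ at $o^\circ$. A success needs two departures from it, so the mean update is $O(\delta^2)$. A single departure occurs with probability of order $\delta$. That episode fails, but its offset still moves the logits by a constant amount. The logit margins thus perform an almost driftless random walk. With two actions, the walk reaches depth $L$ with probability of order $1/L$, and each further move there takes about $e^L$ iterations. These excursions consume nearly all of the training time.

### 4.2 Conditional critics: sustained success

A conditional critic cancels the offset. The gradient noise then vanishes together with the success probability, which changes the outcome.

**Theorem 2 (No collapse).** *Use the conditional critic. Assumptions A and B are not needed.*

*(a) There are $C,J_0,\eta_0>0$, depending only on the task, such that for every $\eta\le\eta_0$ and every $N$,*
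$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|\nabla\log J(\theta_t)\|^2\le C\eta,\qquad \liminf_{T\to\infty}\frac{\mathbb E S_T}{NT}\ge J_0(1-C\eta).$$
*For $N=1$, the same holds for the learned baseline $B_t(z,o)=b_t(z)$ updated by $b_{t+1}(Z_t)=(1-\beta)b_t(Z_t)+\beta G_t$. The constants then also depend on $\beta\in(0,1]$ and $b_0$.*

*(b) Suppose there is one observation, and every successful episode plays each action $a$ exactly $n_a\ge1$ times. Then $\liminf_T\mathbb E S_T/T>0$ for every $\eta>0$ and every $N$. For $\eta\le\eta_0$,*
$$\liminf_{T\to\infty}\frac{\mathbb E S_T}{NT}\ge\max J-C\eta .$$

**Corollary 3 (Exponential separation).** *For the walker, with any $\varepsilon\in(0,1)$, $\eta>0$ and $N$, every blind baseline has $\mathbb E S_T=\Theta(\log T)$. The conditional critic has $\mathbb E S_T=\Theta(T)$.*

At every policy, the shared and conditional updates in this example have equal means and differ by $O(\varepsilon)$ in mean square. An arbitrarily small change in the estimator therefore moves the long-run success rate from nearly optimal, for small $\eta$, to zero.

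### 4.3 One rewarding departure: a critical step size

We now drop Assumptions A and B. Take one observation, $N=1$, and arbitrary real returns $G_z(a_1,\dots,a_H)$. Put $\delta_t=1-\max_a\pi_t(a)$.

Let $Q_j=G_Z(j,\dots,j)$. Let $D_{ij}$ be the return in the same environment when one uniformly chosen step is changed to $i$. Near the deterministic policy $j$, a departure to $i$ receives the advantage
$$X^{\rm sh}_{ij}=D_{ij}-\mathbb E Q_j\qquad\text{or}\qquad X^{\rm cond}_{ij}=D_{ij}-Q_j ,$$
according to the critic. These have the same mean. For either one, define $\Lambda_{ij}(s)=\mathbb E e^{-sX_{ij}}$.

**Theorem 4 (Critical step size).**

*(a) For either exact critic, if its $\Lambda_{ij}(2\eta)<1$ for all $i\ne j$, then for some $\gamma>0$,*
$$\sup_T\frac1T\sum_{t<T}\mathbb E\,\delta_t^{-\gamma}<\infty .$$

*(b) Suppose $\min_j\max_zG_z(j,\dots,j)>\max_j\min_zG_z(j,\dots,j)$. If $\Lambda^{\rm sh}_{ij}\bigl(\frac{K}{K-1}\eta\bigr)>1$ for all $i\ne j$, then for every blind baseline there are $\alpha<1$ and $C$ with*
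$$\sum_{t<T}\mathbb E\,\delta_t\le CT^\alpha .$$

In case (a) the policy stays randomized. In case (b) its long-run average return is at most that of the best deterministic policy. If every departure improves the mean return, (a) applies to the shared critic for all small $\eta$. Hence "two" cannot be replaced by "one" in Assumption A.

When all $\Lambda_{ij}$ coincide, the thresholds in (a) and (b) differ by the factor $2(K-1)/K$. For $K=2$ they agree, so no blind baseline tolerates a larger step than the exact shared critic.

**Example: retrying doors.** The actor has $H\ge2$ tries and earns $1$ if it tries the working door. Each of $K$ doors works in a fraction $q<1/2$ of the levels, with at most one working door per level. The expected return is strictly concave in $\pi$ and is maximized by the uniform policy. Here
$$\Lambda^{\rm cond}(s)=1-q+qe^{-s},\qquad \Lambda^{\rm sh}(s)=e^{sq}(1-2q+2qe^{-s}).$$
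The conditional critic never collapses, whatever the step size. Every blind baseline collapses once $\eta$ is large enough. For $K=2$ and $q=1/4$, the critical step is $\eta\approx1.22$.

## 5 Discussion, limitations, and conclusion

**Scope of the theory.** The results concern the long run. The constant in Theorem 1 becomes very large when the step size or the mismatch is small, since the process then stays near the gradient flow for a long time. The exponent $4\sqrt K$ is not claimed to be sharp. Theorem 2(a) gives approximate stationarity and a positive success rate, but not global optimality.

**Scope of the model.** We use memoryless tabular actors, Monte Carlo returns and constant steps. We do not cover baselines that read the history within an episode, entropy bonuses, or PPO. The theorems show that mismatch is sufficient for lasting collapse. They do not show that it caused a particular deep RL failure.

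**Conclusion.** Whether a shared critic is safe depends on whether the actor must randomize. In the bandits of Liu et al., gradient noise vanishes at an optimal deterministic policy. Under Assumption A it vanishes at policies that never succeed, and mismatch holds the actor there.

## References

- Baisero and Amato (2022). Unbiased asymmetric reinforcement learning under partial observability. AAMAS.
- Baudry, Johnson, Vary, Pike-Burke and Rebeschini (2025). Does stochastic gradient really succeed for bandits? NeurIPS.
- Chen, Kunin, Yamamura and Ganguli (2023). Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. NeurIPS.
- Chung, Thomas, Machado and Le Roux (2021). Beyond variance reduction: Understanding the true impact of baselines on policy optimization. ICML.
- Ghosh et al. (2021). Why generalization in RL is difficult: Epistemic POMDPs and implicit partial observability. NeurIPS.
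- Horsthemke and Lefever (1984). *Noise-Induced Transitions*. Springer.
- Lambrechts, Ernst and Mahajan (2025). A theoretical justification for asymmetric actor-critic algorithms. ICML.
- Lamperti (1960). Criteria for the recurrence or transience of stochastic process I. *J. Math. Anal. Appl.*
- Lattimore (2026). A diffusion analysis of policy gradient for stochastic bandits. arXiv:2603.10219.
- Liu, Meng, Zhao, Liu and Chen (2026). Shared actors need not share critics. arXiv:2608.26481.
- Mei et al. (2022). The role of baselines in policy gradient optimization. NeurIPS.
- Mei et al. (2023). Stochastic gradient succeeds for bandits. ICML.
- Mei et al. (2024). Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. NeurIPS.
- Menshikov, Popov and Wade (2016). *Non-homogeneous Random Walks*. Cambridge University Press.
- Park et al. (2025). Clip-low increases entropy and clip-high decreases entropy in reinforcement learning of large language models. arXiv:2509.26114.
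- Robertson, Chu, Dai, Schuurmans, Szepesvári and Mei (2025). REINFORCE converges to optimal policies with any learning rate. NeurIPS.
- Singh, Jaakkola and Jordan (1994). Learning without state-estimation in partially observable Markovian decision processes. ICML.
- Ziyin, Li, Simon and Ueda (2022). SGD can converge to local maxima. ICLR.

## Appendix A. Estimates at one observation

**Proof convention.** Constants $c,C>0$ may change between lines and never depend on time. A prime denotes the value after one iteration.

In Appendices A, B and D, $\theta$ and $\pi$ refer only to the block at $o^\circ$. For Theorem 4, $o^\circ$ is the single observation. Let $j$ be the most likely action, with ties broken by a fixed rule, and put
$$\delta=1-\pi_j,\qquad x_i=\theta_j-\theta_i\ \ (i\ne j),\qquad m=\min_{i\ne j}x_i .$$
Then $e^{-m}/K\le\delta\le Ke^{-m}$. A *departure* is an action other than $j$ at $o^\circ$.

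Iteration $t$ is *active*, written $\chi_t=1$, if some episode in its batch reaches $o^\circ$. Inactive iterations leave the block unchanged. The expectation $\mathbb E_t$ conditions on the past and on the set of episodes in batch $t$ that reach $o^\circ$. For a blind baseline with $b=b_t(o^\circ)$,
$$\Delta\theta=\frac\eta N\sum_n(G_n-b)\psi_n,\qquad \psi_n=\sum_{h:\,o_{n,h}=o^\circ}(\mathbf e_{a_{n,h}}-\pi).$$

For each episode, we may draw $H$ independent actions from $\pi$ in advance and use them at successive visits to $o^\circ$. Whether the episode reaches $o^\circ$ is independent of these draws. In an active iteration we therefore have the following facts.

- **(F1)** $\|\Delta\theta\|\le C$. If there is no departure, $\|\Delta\theta\|\le C\delta$.
- **(F2)** The batch has at least one departure with probability at most $C\delta$, and at least two with probability at most $C\delta^2$.
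- **(F3)** If the only departure is to $i$, in episode $n$, then $\Delta x=-Xd+O(\delta)$. Here $X=\eta(G_n-b)/N$, $d_i=2$, and all other entries of $d$ equal $1$.

One iteration changes $1/\delta$ by a factor of at most $e^{2\|\Delta\theta\|_\infty}$. Thus (F1) and (F2) give $\mathbb E_t[1/\delta']\le1/\delta+C$, and
$$\mathbb E[1/\delta_T]\le C(1+T).\tag{1}$$

The next lemma turns a drift estimate near deterministic policies into a global bound.

**Lemma 5 (From local drift to a global bound).** *Use a blind baseline. Suppose there are $\xi_-<\xi_+$ and $q_0>0$ with the following property. Given any sequence that plays a single action at all its visits to $o^\circ$, each of the events $G\ge\xi_+$ and $G\le\xi_-$ has probability at least $q_0$.*

*Let $f(\theta)\ge0$ be bounded on $\{\delta\ge\epsilon\}$ for each $\epsilon>0$, and let $f\to\infty$ as $\delta\to0$. Suppose that for some $r,\delta_1>0$, every active iteration with $\delta<\delta_1$ has $\mathbb E_t\Delta f\ge c\delta^r$. Then*
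$$\sum_{t<T}\mathbb E[\chi_t\delta_t^r]\le C\bigl(1+\mathbb Ef(\theta_T)\bigr).$$

*Proof.* Let $L=\sup_{\delta\ge\delta_1}f$ and $\mathcal C=\{f\le L+1\}$. On $\mathcal C$ we have $\delta\ge\delta_0$ for some $\delta_0>0$. Put $\sigma=(\xi_+-\xi_-)/2$ and
$$s=\log\frac{1-\delta}{\delta}=-\log\sum_{i\ne j}e^{-x_i}\ \ge\ -\log K .$$
We claim that an active iteration started in $\mathcal C$ increases $s$ by at least $a$ with probability at least $p$, for some constants $a,p>0$.

*Case 1: $b\le(\xi_-+\xi_+)/2$.* With probability at least $(q_0K^{-H})^N$, all episodes reaching $o^\circ$ play only $j$ there and have $G\ge\xi_+$. Then $\Delta\theta=y(\mathbf e_j-\pi)$ with $y\ge\eta\sigma/N$. Each margin $x_l$ grows by $y(\delta+\pi_l)\ge\eta\sigma\delta_0/N$.

*Case 2: $b>(\xi_-+\xi_+)/2$.* Let $i$ be the second most likely action, so $\pi_i\ge\delta_0/K$. With probability at least $(q_0(\delta_0/K)^H)^N$, all episodes reaching $o^\circ$ play only $i$ there and have $G\le\xi_-$. Then $\Delta\theta=-y(\mathbf e_i-\pi)$ with $y\ge\eta\sigma/N$. The margin $x_i$ grows by at least $y$, and every other margin grows by $y(\pi_j-\pi_l)\ge0$. The term $e^{-x_i}$ is at least a $1/K$ share of $\sum_{l\ne j}e^{-x_l}$. So $s$ grows by a constant, which proves the claim.

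Let $s_1$ bound $s$ on $\mathcal C$ and after any iteration started there. Choose $\kappa$ with $pe^{\kappa a}\ge2$, and define
$$u=e^{\kappa\min(s-s_1,\,0)},\qquad F=\max\{u,\ f-L\}.$$
Then $u_0\le u\le1$ for a constant $u_0>0$.

Consider an active iteration. If $F=u$, then $\theta\in\mathcal C$, so $\mathbb E_tF'\ge\mathbb E_tu'\ge2u\ge F+u_0$. Otherwise $f>L$, so $\delta<\delta_1$ and $\mathbb E_tF'\ge\mathbb E_tf'-L\ge F+c\delta^r$. In all cases $\mathbb E_t\Delta F\ge c\chi_t\delta_t^r$. Sum over $t$ and use $0\le F\le1+f$. ∎

## Appendix B. Proof of Theorem 1

**Proof idea.** We find a power of a smoothed minimum margin that is convex along every direction a single departure can produce. Mismatch gives this function a positive drift of order $\delta$. By (1), the function itself grows only polylogarithmically.

**Step 1: signal and noise.** The conditional law of $Z$ given $\tau$ does not depend on the policy. By Assumption B and finiteness, each of $\xi_\pm$ has conditional probability at least some $q_0>0$. By Assumption A, an episode that plays a single action at $o^\circ$ fails. The hypothesis on returns in Lemma 5 therefore holds. Put $\sigma=(\xi_+-\xi_-)/2$.

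Each score term has mean zero given the environment and the episode so far. Also $\psi_n=0$ unless episode $n$ reaches $o^\circ$. Hence $\mathbb E_t[(\xi_{Z_n}-b)\psi_n]=0$. A success needs two departures, so (F2) gives
$$\|\mathbb E_t\Delta x\|\le C\delta^2.\tag{2}$$

In an active iteration, with probability at least $\delta(1-\delta)^{NH}\ge c\delta$, the first episode reaching $o^\circ$ departs at its first visit and no other departure occurs. That episode fails. Given its sequence, its offset is at distance at least $\sigma$ from $b$ with probability at least $q_0$. Therefore
$$\mathbb E_t\bigl[X^2;\ \text{exactly one departure}\bigr]\ge c\delta.\tag{3}$$

**Step 2: the potential.** Put $k=4\sqrt K$ and
$$W=\sum_{i\ne j}\frac1{x_i},\qquad f=W^{-k},$$
with $f=0$ when $m=0$. Then $(m/K)^k\le f\le m^k$. For $\ell=1,2,3$, the derivatives of $f$ of order $\ell$ in $x$ are $O(m^{k-\ell})$.

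Let $d$ have entries in $[1,2]$, and put $y_i=m/x_i$, so that $\max_iy_i=1$. Differentiating twice gives
$$d^\top\nabla^2f\,d=kW^{-k-2}m^{-4}\Bigl[(k+1)\Bigl(\sum_id_iy_i^2\Bigr)^2-2\Bigl(\sum_iy_i\Bigr)\Bigl(\sum_id_i^2y_i^3\Bigr)\Bigr].$$
We have $\sum_id_i^2y_i^3\le2\sum_id_iy_i^2$. Cauchy–Schwarz and $\sum_iy_i^2\ge1$ give $\sum_iy_i\le\sqrt K\sum_id_iy_i^2$. The bracket is thus at least $(k+1-4\sqrt K)(\sum_id_iy_i^2)^2\ge1$. Since $W\le K/m$,
$$d^\top\nabla^2f\,d\ge c\,m^{k-2}.\tag{4}$$

**Step 3: positive drift.** For large $m$, one iteration cannot change the most likely action. Expand $f$ to second order in an active iteration.

- By (2), the linear term has mean at least $-Cm^{k-1}\delta^2$.
- On the event of exactly one departure, (F3), (3) and (4) bound the contribution of the quadratic term below by $c\,m^{k-2}\delta-Cm^{k-2}\delta^2$.
- On the other events, (F1) and (F2) bound its contribution below by $-Cm^{k-2}\delta^2$.
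- The remainder has absolute mean at most $Cm^{k-3}\mathbb E_t\|\Delta x\|^3\le Cm^{k-3}\delta$.

Consequently
$$\mathbb E_t\Delta f\ge\delta\,m^{k-2}\bigl(c-C/m-Cm\delta\bigr).$$
Since $\delta\le Ke^{-m}$, this is at least a constant times $\delta$ for large $m$.

**Step 4: conclusion.** We have $m\le\log(K/\delta)$. By (1) and Markov's inequality, $\mathbb P(m_T>\log T+v)\le Ce^{-v}$. Hence $\mathbb Ef(\theta_T)\le\mathbb Em_T^k\le C(\log T)^k$. Lemma 5 with $r=1$ gives
$$\sum_{t<T}\mathbb E[\chi_t\delta_t]\le C(\log T)^k.\tag{5}$$
The conditional mean number of departures at iteration $t$ is at most $NH\chi_t\delta_t$, which proves the bound on $\mathbb EU_T$.

Markov's inequality gives $\mathbb P(U_{2^n}>n^{k+2})\le Cn^{-2}$. Borel–Cantelli and monotonicity of $U_T$ give the almost sure bound.

For $K=2$, use $f=(m-\sqrt m)_+$ instead. For large $m$ its first derivative is bounded and its second derivative is $m^{-3/2}/4$. By (2), (3) and (F3),
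$$\mathbb E_t\Delta f\ge c\,\delta m^{-3/2}-C\delta^2\ge c\delta^2$$
for large $m$. Lemma 5 with $r=2$ gives $\sum_{t<T}\mathbb E[\chi_t\delta_t^2]\le C\log T$. The conditional mean number of successes at iteration $t$ is at most $C\chi_t\delta_t^2$. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 3

Here $\theta$ is the full parameter vector and $\mathbb E_t$ conditions only on the past. Write
$$J=\sum_\tau w(\tau)\pi(\tau),\qquad \pi(\tau)=\prod_h\pi(a_h\mid o_h),$$
where $w(\tau)\in[0,1]$ does not depend on $\theta$. Let $\psi(\tau)=\nabla\log\pi(\tau)$ and $\mu(\tau)=w(\tau)\pi(\tau)/J$. Then
$$g:=\nabla\log J=\mathbb E_\mu\psi,\qquad \nabla^2\log J=\operatorname{Cov}_\mu\psi+\mathbb E_\mu\nabla\psi .$$
Both are uniformly bounded.

**Lemma 6 (Low success is not stationary).** *Let $w_0$ be the smallest positive $w(\tau)$. If $J\le J_0:=w_0^2K^{-2H}$, then $\|g\|^2\ge1/(4K|\mathcal O|)$.*

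*Proof.* Put $L=\log(1/J)$ and $v(o,a)=\min\{L,\log(1/\pi(a\mid o))\}$. If $w(\tau)>0$, then $\pi(\tau)\le J/w_0$. The mean of $v(o,\cdot)$ under $\pi(\cdot\mid o)$ is at most $\log K$. Therefore
$$\langle v,\psi(\tau)\rangle\ge\min\{L,\log(1/\pi(\tau))\}-H\log K\ge L-\log(1/w_0)-H\log K\ge L/2 .$$
Average over $\mu$ and use $\|v\|\le L\sqrt{K|\mathcal O|}$. ∎

**Proof of Theorem 2(a).** In this part $\eta\le1$, and constants do not depend on $\eta$ or $N$. The conditional advantage is $R-P_Z(o_h)$, where $P_z(o)$ is the mean of $R$ over visits to $o$ in $z$. Subtracting a conditional mean cannot increase the mean square, so
$$\mathbb E\sum_h(R-P_Z(o_h))^2\le HJ .$$
Each score has squared norm at most $2$. Cauchy–Schwarz and Jensen's inequality give $\mathbb E_t\|\Delta\theta\|^2\le2H^2\eta^2J$.

The derivative bounds on $\log J$ show that $\|\nabla^2(1/J)\|\le C/J(\theta_t)$ along the step. Hence
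$$\mathbb E_t\Delta(1/J)\le-\eta\|g\|^2+\frac CJ\,\mathbb E_t\|\Delta\theta\|^2\le-\eta\|g\|^2+C\eta^2.\tag{6}$$
Summing proves the first claim. By Lemma 6, the limiting expected fraction of iterations with $J\le J_0$ is at most $C\eta$. The second claim follows from $\mathbb ES_T=N\sum_{t<T}\mathbb EJ(\theta_t)$.

For the learned baseline, put $M=\sum_z(b(z)-\xi_z)^2$, which stays bounded, and $\lambda=\beta\min_zq_z$. Then $\mathbb E_t\|\Delta\theta\|^2\le C\eta^2(J+M)$. Convexity of the square gives $\mathbb E_tM'\le(1-\lambda)M+\beta J$. Also $1/J'\le e^{C\eta}/J$.

Choose $\eta_0$ so that $e^{C\eta_0}(1-\lambda)\le1-\lambda/2$. For $\Psi=(1+A\eta^2M)/J$, the first inequality of (6) yields
$$\mathbb E_t\Delta\Psi\le-\eta\|g\|^2+C\eta^2\Bigl(1+\frac MJ\Bigr)+A\eta^2\Bigl(C-\frac{\lambda M}{2J}\Bigr).$$
Taking $A=2C/\lambda$ cancels the terms in $M/J$. Sum as before. ∎

**Proof of Theorem 2(b).** Now $J$ is a constant times $\prod_a\pi_a^{n_a}$. So $\log J$ is concave in $\theta$, and $g=H(\pi^*-\pi)$ with $\pi^*=n/H$. The polynomial $J$ has an interior maximum at $\pi^*$, so $\max J-J\le C\|g\|^2$. Part (a) gives the claim for small $\eta$.

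Fix any $\eta$ and $N$. Updates conserve $\sum_a\theta_a$, so take this sum to be zero. Then
$$-C-2H\|\theta\|\le\log J\le C-\|\theta\|/\sqrt K .$$
By concavity, $\langle\theta,g\rangle\le\log J(\theta)-\log J(0)\le C-\|\theta\|/\sqrt K$. Let $\Phi=e^{2H\|\theta\|}$, so that $J\Phi\ge c$. Suppose $\|\theta\|$ is large, and note that $P_z\le J/q_z$.

- With probability at least $J$, the batch has a success. Every success has score $g$, so $\Delta\theta=yg+O(J)$ with $\eta/N\le y\le\eta$. Thus $\|\theta\|$ falls by a fixed amount, and $\Phi'\le(1-c)\Phi$.
- With no success, $\Delta\theta=-\frac\eta N\sum_nP_{Z_n}\psi(\tau_n)$. This expression is always $O(J)$ and has unconditional mean zero. Removing the success event, of probability $O(J)$, changes its mean by $O(J^2)$. This case therefore contributes $O(J^2)\Phi$ to the drift.

Outside a large ball, $\mathbb E_t\Delta\Phi\le-cJ\Phi+CJ^2\Phi$, which is at most a negative constant. Inside the ball the drift is bounded above. Since $\Phi\ge0$, the expected fraction of time in the ball has positive lower limit. On the ball, $J$ is bounded below. ∎

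**Proof of Corollary 3.** Theorems 1 and 2(b) give everything except the lower bound for blind baselines. Every iteration is active, and $J\asymp\delta^2$. Let $x=\theta_1-\theta_2$, so that $\delta\ge e^{-|x|}/2$.

The function $\log\cosh x$ has bounded derivative, and its second derivative is $O(\delta^2)$ within any fixed distance of $x$. By (2), $\mathbb E_t\Delta\log\cosh x\le CJ$. Thus $\mathbb ES_t\ge c\,\mathbb E|x_t|-C$.

By (5), some $t<T$ has $\mathbb E\delta_t\le C(\log T)^k/T$. For this $t$, Jensen's inequality gives $\mathbb E|x_t|\ge\log T-O(\log\log T)$. Finally $S_T\ge S_t$. ∎

## Appendix D. Proof of Theorem 4

Every iteration is active. When $\delta$ is small there are three events to consider, with $B$ the baseline value.

- There is no departure with probability $1-O(\delta)$. Then $\Delta x_l=\eta H(Q_j-B)(\delta+\pi_l)$.
- There is exactly one departure, to $i$, with probability $H\pi_i(1+O(\delta))$. Its position is uniform, and $\Delta x=-\eta(D_{ij}-B)d+O(\delta)$ with $d$ as in (F3).
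- There are two or more departures with probability $O(\delta^2)$, and the step is bounded.

**Part (a).** Choose $\nu>1$ such that $\Lambda:=\max_{i\ne j}\Lambda_{ij}(2\nu\eta)<1$. Put $O=\sum_{i\ne j}e^{-x_i}=\delta/(1-\delta)$ and $\Phi=O^{-\nu}$.

For either exact critic, $\mathbb E[Q_j-B]=O(\delta)$. The first and third events therefore contribute only terms of order $\delta^2$ to $\mathbb E_t\Phi'/\Phi-1$.

On a single departure to $i$, we have $D_{ij}-B=X_{ij}+O(\delta)$. With $w_i=\pi_i/\delta$, the odds $O$ are multiplied by
$$e^{\eta X_{ij}}\bigl(1-w_i+w_ie^{\eta X_{ij}}\bigr)(1+O(\delta)).$$
Convexity of $y\mapsto y^{-\nu}$ gives
$$\Phi'/\Phi\le\bigl[(1-w_i)e^{-\nu\eta X_{ij}}+w_ie^{-2\nu\eta X_{ij}}\bigr](1+O(\delta)).$$
By Jensen's inequality the bracket has mean at most $\sqrt\Lambda<1$. So $\mathbb E_t\Delta\Phi\le-c\delta\Phi$ for small $\delta$, and the drift is bounded elsewhere. Hence $\mathbb E_t\Delta\Phi\le C-c\,\delta^{1-\nu}$ everywhere. Summing proves (a) with $\gamma=\nu-1$.

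**Part (b).** By continuity, choose $\alpha\in(0,1)$ and $v_0\in(0,1/(K-1))$ such that $\Lambda^{\rm sh}_{ij}(\alpha\eta(1+v_0))>1$ for all $i\ne j$. For $\rho\in(0,1]$, define
$$Y=\Bigl(\sum_{i\ne j}e^{-\rho x_i}\Bigr)^{-1/\rho},\qquad f=Y^\alpha .$$
Then $K^{-1/\rho}e^m\le Y\le e^m$. The gradient of $\log Y$ in $x$ is the probability vector $v_i\propto e^{-\rho x_i}$, and its Hessian is $O(\rho)$.

Put $s_i=\alpha\eta(1+v_i)$. Since $\sum_lv_l(\delta+\pi_l)=\sum_{i\ne j}\pi_i(1+v_i)$, the three events give
$$\frac{\mathbb E_tf'}f-1=H\sum_{i\ne j}\pi_i\Bigl[\mathbb Ee^{-s_i(D_{ij}-b)}-1+s_i(\mathbb EQ_j-b)\Bigr]+O(\rho\delta+\delta^2),$$
with constants independent of $\rho$.

Write $y=\log\mathbb Ee^{-s_i(D_{ij}-b)}$. The bracket equals
$$e^y-1-y+\log\Lambda^{\rm sh}_{ij}(s_i)\ \ge\ \log\Lambda^{\rm sh}_{ij}(s_i),$$
whatever the value of $b$. The function $\log\Lambda^{\rm sh}_{ij}$ is convex and vanishes at $0$. So the bracket is at least a positive constant when $v_i\ge v_0$, and it is always at least $-C$.

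We have $\max_lv_l\ge1/(K-1)$ and $v_i\propto\pi_i^\rho$. An action with $v_i<v_0$ therefore satisfies $\pi_i\le((K-1)v_0)^{1/\rho}\delta$, and this factor tends to zero with $\rho$. Fixing $\rho$ small gives $\mathbb E_t\Delta f\ge c\delta f\ge c\delta$ for all small $\delta$.

The assumption on constant-action returns is exactly the hypothesis on returns in Lemma 5. By that lemma, (1) and Jensen's inequality,
$$\sum_{t<T}\mathbb E\delta_t\le C\bigl(1+\mathbb E\delta_T^{-\alpha}\bigr)\le CT^\alpha .\qquad∎$$
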